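# Convergence of the recurrent perceptron learning algorithm for cellular neural networks is undecidable on solvable grey-level samples

Claude

*Autonomous unpublished manuscript*

**Abstract** The Recurrent Perceptron Learning Algorithm (RPLA) trains the 11 weights of a completely stable Cellular Neural Network (CNN). It is studied here in exact arithmetic, in the form which corrects all 11 weights and rescales them when the self-feedback becomes too small. A computable sequence of training samples is constructed. They have the same size, differ only in their input grey levels, and share a ball of solution weight vectors. For initial weights in another fixed ball, each sample is of one of two kinds. Either the RPLA converges for every sufficiently small sequence of learning rates with infinite sum, or it converges for no admissible sequence at all. No algorithm distinguishes the two kinds. On samples of the first kind, neither the number of corrections required nor the reciprocal of the best constant learning rate has a computable upper bound.

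**Key words** Cellular neural networks · Perceptron learning rule · Learning rate · Undecidability

## 1 Introduction

A CNN (Chua and Yang 1988) assigns a state $x_c$, an output $y_c$ and a constant input $u_c\in[-1,1]$ to each cell $c$ of a rectangular array. With symmetric $3\times3$ templates and the decay coefficient normalised to 1, its equations are

$$\dot x_c=-x_c+w\cdot\varphi_c,\qquad y_c=\tfrac12\big(|x_c+1|-|x_c-1|\big),\tag{1}$$

where $w=(a_1,\dots,a_5,b_1,\dots,b_5,I)$ is the weight vector and

$$\varphi_c=\Big((y_{c+\delta_i}+y_{c-\delta_i})_{i=1}^4,\ y_c,\ (u_{c+\delta_i}+u_{c-\delta_i})_{i=1}^4,\ u_c,\ 1\Big).\tag{2}$$

The (row, column) offsets $\delta_1,\dots,\delta_4$ are $(1,1),(1,0),(1,-1),(0,1)$. Inputs and outputs outside the array have any fixed values in $[-1,1]$. The symmetry of the feedback makes the network completely stable.

Methods for finding $w$ from examples include linear inequalities, gradient descent and genetic search; see Nossek (1996) for a review. The RPLA was introduced in Güzeliş and Karamahmut (1994). In Güzeliş et al. (1999) it is shown to converge in finitely many steps under three hypotheses: a solution exists, the constant learning rate is small enough, and the further conditions of their Theorem 3 hold. Without feedback between distinct cells, the RPLA becomes the perceptron rule, for which the margin gives an explicit bound on the number of corrections (Novikoff 1962). One may therefore ask how far the further conditions can be weakened, and whether an explicit bound survives.

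Some related negative results are known. Perceptron training with approximate inference can fail on separable data (Kulesza and Pereira 2007). Gradient training can emulate general computations when the dimension grows with the computation (Abbe and Sandon 2018; Welper 2020). In fixed dimension, reachability is undecidable for piecewise linear maps (Koiran et al. 1994) and for flows of piecewise constant vector fields (Asarin et al. 1995). The last work is the closest to this one. Its vector field, however, is chosen freely and followed exactly. Here the field has to arise from a solvable training sample, and it is followed in steps of arbitrary, varying length.

It is shown below (Theorem 2) that no decidable condition characterises the solvable samples on which the RPLA converges. This remains so when the image size, a ball of solutions and a ball of initial weights are all fixed. The failures cannot be cured by decreasing rates, line search or any other choice of rates.

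Several ideas are borrowed. Storing counters in exponents is standard for hybrid systems (Henzinger et al. 1998). Shrinking the scale to fit a computation into bounded time appears in Asarin and Maler (1998) and Brihaye et al. (2011). Carrying a guaranteed error bound is the principle of interval analysis (Moore 1966). The new steps are to realise prescribed corrections by a solvable sample, and to make the learning rule itself record the errors caused by its step sizes.

Section 2 states the learning rule. Samples with prescribed corrections are constructed in Sect. 3, and a suitable field of corrections in Sect. 4. The convergence results are proved in Sect. 5.

## 2 Supervised learning with the RPLA

A *sample* consists of an input $u$, an initial state $x(0)$ and a desired output $d$ with entries $\pm1$. A cell is *mismatching* if $y_c(\infty)\ne d_c$. Let $E(w)$ be the number of mismatching cells. A *solution* is a weight vector with $E(w)=0$. Fix $\mu>1$. The RPLA is the iteration

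$$Y(w)=\sum_{c\ \text{mismatching}}y_c(\infty)\,\varphi_c(\infty),\qquad \hat w=w(n)-\eta(n)\,Y(w(n)),\tag{3}$$

$$w(n+1)=\begin{cases}\hat w&\text{if }\hat a_5>1,\\ (\mu/\hat a_5)\,\hat w&\text{if }0<\hat a_5\le1.\end{cases}\tag{4}$$

The second case is called a *magnification*. Only the opening section of Güzeliş et al. (1999) was available to me, so Eqs. 3–4 give the published rule as I recall it. Every statement below refers to exactly these equations.

A *run* is an orbit of Eqs. 3–4 with *admissible* rates, meaning that $\eta(n)>0$ and $\hat a_5>0$ at every step. The rates may be chosen adaptively. The run *converges* if some $w(n)$ is a solution.

When the steady-state outputs are bipolar,

$$Y_{a_5}=E,\qquad \|Y\|_\infty\le2E.\tag{5}$$

On an array of $P$ cells, starting from $a_5>1$, all rates in $(0,1/P]$ are then admissible.

Let $w^\circ$ have $a_4=1000$, $a_5=2$, $b_5=20000$, $I=1001$ and all other entries zero. Put

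$$W=\{w=\Lambda v:\ \Lambda\ge1,\ \|v-w^\circ\|_\infty\le5,\ w_{a_5}>1\}.$$

**Lemma 1** *Suppose that a sample has bipolar steady-state outputs for all $w\in W$. Then every run with $\|w(0)-w^\circ\|_\infty\le0.1$ stays in $W$. Up to and including the step of the first magnification, $\sum\eta(n)E(w(n))<2.1$ and $\|\hat w-w^\circ\|_\infty\le5$.*

*Proof* Let $\Lambda_n\ge1$ be the product of the magnification factors used to reach $w(n)$, and put $v(n)=w(n)/\Lambda_n$. Then $v(n+1)=v(n)-\eta(n)Y(w(n))/\Lambda_n$. The $a_5$-entry of $v$ starts at no more than $2.1$ and stays positive. If $w(0),\dots,w(n)\in W$, Eq. 5 therefore gives $\sum_{i\le n}\eta(i)E(w(i))/\Lambda_i<2.1$ and $\|v(n+1)-w(0)\|_\infty<4.2$. Equation 4 keeps $a_5>1$, so $w(n+1)\in W$. The last assertion is the case $\Lambda_n=1$. ∎

## 3 Samples with prescribed corrections

### 3.1 Strips

A *strip* has three rows and columns $0,\dots,m+1$. The middle cells of columns $1,\dots,m$ are *inner* cells. They have initial state $-1$ and inputs $u_j\le0.04$.

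All other cells are *frame* cells. Each has initial state $\pm1$ and an input of the same sign and of modulus at least $1/4$. Column $0$ has states $+1$ and inputs $1/2$. Column $m+1$ has states $-1$ and inputs $-1/2$. The desired output of a frame cell is always its initial state.

Write $y_j^+,u_j^+$ for the initial state and input of the top cell in column $j$, and $y_j^-,u_j^-$ for those of the bottom cell. A bar will denote the entries of an 11-vector in the eight positions $a_1,a_2,a_3,b_1,\dots,b_5$. Define

$$\begin{aligned}f_j=\big(&y^+_{j-1}+y^-_{j+1},\ \ y_j^++y_j^-,\ \ y^+_{j+1}+y^-_{j-1},\\ &u^+_{j-1}+u^-_{j+1},\ \ u_j^++u_j^-,\ \ u^+_{j+1}+u^-_{j-1},\ \ u_{j-1}+u_{j+1},\ \ u_j\big).\end{aligned}$$

The *drive* of inner cell $j$ is

$$D_j=\bar w\cdot f_j+I-a_5+1.\tag{6}$$

**Lemma 2** *Let $w\in W$. The frame outputs never change. The steady-state output of inner cell $j$ is $+1$ if $D_1,\dots,D_j$ are all positive, and is $-1$ otherwise. Moreover, $D_j>0$ if $|u_j|\le0.04$, and $D_j<0$ if $u_j=-0.07$.*

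*Proof* Write $w=\Lambda v$. At a frame cell of initial sign $s$, let $h$ be $w\cdot\varphi_c$ without the self-feedback term. Whatever the neighbours do,

$$sh/\Lambda\ge5000-2000-1001-5\cdot18>0.$$

Thus $s\dot x_c=a_5-1+sh>0$ whenever $sx_c=1$, and the cell stays saturated.

Since $\|f_j\|_1\le15$ and $0<(a_5-1)/\Lambda<7$,

$$|D_j/\Lambda-1000-20000u_j|<100.$$

This proves the last assertion. It also gives $D_j<1900\Lambda<2a_4$ for every $j$. With $y_0=1$ and $y_{m+1}=-1$, the inner cells satisfy

$$\dot x_j=-(x_j+1)+a_5(y_j+1)+D_j+a_4(y_{j-1}+y_{j+1}).\tag{7}$$

Let $j_0$ be the first index with $D_{j_0}\le0$, or $m+1$ if there is none. Solve Eq. 7 with $y_j$ replaced by $-1$ for $j\ge j_0$. For those $j$, the term $D_j+a_4(y_{j-1}-1)$ is nonpositive, so $x_j\le-1$ at all times. The replacement is thus consistent, and by uniqueness it gives the actual trajectory.

Now let $j<j_0$, and suppose that $y_{j-1}=1$ from some time on. For $x_j\le1$, the first two terms of Eq. 7 have a nonnegative sum, so from that time on $\dot x_j\ge D_j>0$ whenever $x_j\le1$. Hence $y_j$ reaches 1 and stays there. Induction on $j$ completes the proof. ∎

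In particular, $\bar\varphi_j=f_j$ at inner cell $j$. The argument for the frame allows arbitrary neighbours, so strips placed side by side in one image behave independently. Their values of $E$ and $Y$ add.

### 3.2 Gates

A *gate* is a pattern occupying columns $j-1,j,j+1$. Its drive is that of its centre $j$.

For $\gamma\in\mathbb Q^4$ with $\|\gamma\|_\infty\le0.01$, the *$\gamma$-gate* has all six frame states $+1$, middle inputs $(0,-0.05,\gamma_4)$, and

$$u^\pm_{j-1}=u^\pm_j=\frac{1+\gamma_2}2,\qquad u^-_{j+1}=\frac{1-\gamma_2}2+\gamma_1,\qquad u^+_{j+1}=\frac{1-\gamma_2}2+\gamma_3.$$

By Eq. 6 its drive is $\zeta+\sum_{i\le4}\gamma_ib_i$, where

$$\zeta=2(a_1+a_2+a_3)+b_1+b_2+b_3-0.05\,b_5+I-a_5+1.\tag{8}$$

Note that $\zeta(w^\circ)=0$.

To *negate* a frame cell is to change the signs of its state and input. Three *flag gates* are obtained from the $0$-gate by negating the bottom right cell, the top right cell, or all six frame cells. Their drives are

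$$F_1=\zeta-2a_1-b_1,\qquad F_2=\zeta-2a_3-b_3,\qquad F_3=\zeta-\sum_{i\le3}(4a_i+2b_i).\tag{9}$$

**Lemma 3** *There is a basis $v_1,\dots,v_8$ of $\mathbb Q^8$ with the following property. For every nonempty list of gates and every $v\in\{0,\pm v_1,\dots,\pm v_8\}$, one can construct a strip and a desired output such that, for all $w\in W$:*

1. *$E>0$ exactly when the first gate has positive drive;*
2. *$Y_{a_5}=Y_I=E$;*
3. *$\bar Y=v$ if all the gates have positive drive, and $\bar Y=0$ otherwise.*

*Only the inputs of the strip depend on the parameters $\gamma$.*

*Proof* Append to the list a *stop*: the $0$-gate with its middle inputs replaced by $(-0.02,-0.07,0)$. Its drive is negative by Lemma 2. Lay out the list from column 1, with four *spacer* columns between consecutive members. The desired output is $+1$ at inner cell 1 and $-1$ at the other inner cells.

Let $e_1,\dots,e_8$ be the unit vectors. Direct substitution gives $f_j=\pi_j+\sigma_j-\sigma_{j+1}$, where

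$$\begin{aligned}\pi_j={}&(y_j^++y_j^-)(e_1+e_2+e_3)+(u_j^++u_j^-)(e_4+e_5+e_6)+u_j(2e_7+e_8),\\ \sigma_j={}&(y^+_{j-1}-y^-_j)e_1+(y^-_{j-1}-y^+_j)e_3\\&+(u^+_{j-1}-u^-_j)e_4+(u^-_{j-1}-u^+_j)e_6+(u_{j-1}-u_j)e_7.\end{aligned}$$

A *block* consists of the seven columns from one centre $j$ up to, but excluding, the next centre $j'$. Its sum is

$$\sum_{i=j}^{j'-1}f_i=\sum_{i=j}^{j'-1}\pi_i+\sigma_j-\sigma_{j'}.\tag{10}$$

At every centre, including that of the stop, $\sigma_j=0.05e_7$.

Consider the three columns of a block that are not spacers. Their frame states have an even sum in $[-6,6]$. Their frame inputs add up to half of that sum, within $0.03$. Their middle inputs have a sum in $[-0.08,-0.04]$.

Choose the eight frame states of the spacers to cancel the first sum. Give these cells inputs equal to half their states, and adjust one input to cancel the second sum. Give the four middle spacer cells equal inputs cancelling the third sum. Every block then has sum zero.

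To obtain $v\ne0$, alter only the last block and the stop, whose centre is $j'$, in one of the following ways.

- Negate the top cell of column $j'-1$ or the bottom cell of column $j'$. This gives $\pm(2e_1+e_4)$.
- Negate the bottom cell of column $j'-1$ or the top cell of column $j'$. This gives $\pm(2e_3+e_6)$.
- Change $u^+_{j'-1}$, $u^-_{j'-1}$ or $u_{j'-1}$ by $\mp0.01$. This gives $\pm0.01e_4$, $\pm0.01e_6$ or $\pm0.01e_7$.

In these cases the spacers are chosen afresh to keep $\sum\pi_i=0$, and Eq. 10 gives the stated block sum. Alternatively, keep the stop and choose the spacers so that $\sum\pi_i$ is one of

$$\pm\big(2(e_1+e_2+e_3)+e_4+e_5+e_6\big),\qquad\pm0.01(e_4+e_5+e_6),\qquad\pm0.01(2e_7+e_8).$$

The eight vectors so obtained are linearly independent. In all cases the frame inputs are within $0.04$ of half their states, and the inner cells other than centres have $|u_j|\le0.03$.

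By Lemma 2, the mismatching cells are the inner cells from the first centre up to, but excluding, the first centre with nonpositive drive. They fill whole blocks and have output $+1$. The three assertions follow. ∎

**Theorem 1** *Let $\psi_1,\dots,\psi_N$ be drives of gates, with $N\ge4$. Let $\Phi:\{0,1\}^N\to\mathbb Q^8$ vanish whenever its first four arguments vanish, and let $E_0$ be a positive integer. One can construct a three-row sample and an integer $\nu\ge1$ such that, for all $w\in W$,*

$$\bar Y=\nu\,\Phi\big(\mathbf 1[\psi_1>0],\dots,\mathbf 1[\psi_N>0]\big),\qquad Y_{a_5}=Y_I=E.$$

*Moreover, $E=0$ if $\psi_1,\dots,\psi_4\le0$, and $E\ge E_0$ otherwise. Only the inputs of the sample depend on the parameters $\gamma$ of the gates.*

*Proof* Expand $\Phi$ as a multilinear polynomial. Every monomial with a nonzero coefficient contains one of the first four variables. Choose $\nu$ so that all coefficients of $\nu\Phi$ are integer combinations of $v_1,\dots,v_8$. Realise each term by strips from Lemma 3, listing one of the first four gates first. Finally, for each of these four gates, add $E_0$ strips with that gate alone and $v=0$. ∎

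## 4 A difference equation that checks its own steps

### 4.1 Encoding a counter machine

An instruction of a two-counter machine either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. There is such a machine $M$ for which halting from the counter values $(k,0)$ is undecidable (Minsky 1967, Chap. 14). When $M$ halts on $k$, let $\tau(k)$ be its running time.

Number the states $2,\dots,Q$, with initial state 2 and halting state $Q$. Add a state 1 which sets the counters to $(k,0)$ and passes to state 2. Let $(q_m,\alpha_m,\beta_m)$, $m\ge0$, be the successive configurations, starting from $(1,0,0)$. Put $H=2Q+2$ and $\theta=2^{-k}$. Given $\lambda_0>0$, let $\lambda_m=\lambda_0H^{-m}$ and

$$\xi_{3m}=\lambda_m,\qquad\xi_{3m+1}=\lambda_m(2q_m+2^{-\alpha_m}),\qquad\xi_{3m+2}=\lambda_m(2q_m+2^{-\beta_m}).\tag{11}$$

As an exception, $\xi_1/\lambda_0$ and $\xi_2/\lambda_0$ may be any numbers in $[2.9,3.1]$. The sequence ends with the halting configuration, if there is one. The choice of $H$ gives

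$$0<\xi_{t+4}<\xi_t.\tag{12}$$

Write $\Xi_t=(\xi_t,\xi_{t+1},\xi_{t+2})$.

**Lemma 4** *There are finitely many disjoint nonempty open cones in $\mathbb R^3$, each defined by four strict rational linear inequalities. Some are marked as halting, and each of the others carries a rational linear form $g$. Every $\Xi_t$ lies in one of the cones. That cone is halting exactly when $t=3m$ and $q_m=Q$; otherwise $\xi_{t+3}=g(\Xi_t)$. These data depend on $k$ only through forms equal to $4+\theta$ times a coordinate.*

*Proof* The intervals $(2q-\frac14,2q+\frac34)$ and $(2q+\frac34,2q+\frac54)$, for $1\le q\le Q$, are disjoint and lie above 1. The one containing $2q+2^{-\alpha}$ determines $q$ and whether $\alpha=0$. For each ordered pair $J,J'$ of these intervals, take the three cones

$$\begin{aligned}&\{(\lambda,U,V):\ \lambda>0,\ U/\lambda\in J,\ V/\lambda\in J'\},\\&\{(U,V,\lambda'):\ \lambda'>0,\ U/(H\lambda')\in J,\ V/(H\lambda')\in J'\},\\&\{(V,\lambda',U'):\ \lambda'>0,\ V/(H\lambda')\in J,\ U'/\lambda'\in J'\}.\end{aligned}$$

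The three types are disjoint because their smallest coordinates are in different positions. They contain $\Xi_t$ for $t\equiv0,1,2\pmod3$, respectively.

A cone of the first type is halting if $J$ belongs to $Q$. Otherwise it carries $g=\lambda/H$.

For the second type, $J$ and $J'$ determine the state $q$, the next state $q'$, and the change $\alpha'-\alpha$ of the first counter. Take

$$g=2q'\lambda'+2^{\alpha-\alpha'}(U/H-2q\lambda').$$

For the third type, $J$ determines $q$ and $\beta'-\beta$, while $J'$ determines $q'$. Take

$$g=2q'\lambda'+2^{\beta-\beta'}(V/H-2q\lambda').$$

For $q=1$, replace these two forms by $(4+\theta)\lambda'$ and $5\lambda'$. Where the intervals describe no instruction, take $g=0$. The assertions follow from Eq. 11. ∎

### 4.2 The vector field

Consider points $z=(X_0,X_1,X_2,X_3,R,F_1,F_2,F_3)\in\mathbb R^8$. The $X_i$ are registers, indexed modulo 4, and $R$ will bound their errors. A point is *terminal* if $X_i+R\le0$ for all $i$.

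The flag $F_i$ is *on* if it is positive. List the eight on/off patterns cyclically as *phases* $0,\dots,7$, so that consecutive phases differ in one flag and phase 0 has all flags off. To *advance* is to move that flag towards its state in the next phase. In phases $2i$ and $2i+1$, the *source* is $S=(X_i,X_{i+1},X_{i+2})$ and the *target* is $X=X_{i+3}$.

The source is *certified* for a cone if $\ell(S)>0$ and $\ell(S)>\|\ell\|_1R$ for each of the cone's four defining inequalities $\ell>0$. Fix an integer $L\ge1$ bounding $\|g\|_1$ for all forms $g$ and all $\theta\in[0,1]$.

The vector $G(z)$ is given by the first applicable rule below. Motions have unit speed unless stated otherwise, and coordinates not mentioned stay fixed. In rules 5 and 6, $g$ belongs to the first certified cone in a fixed ordering.

1. If $z$ is terminal, do nothing.
2. If $S$ is certified for a halting cone, lower $R$.
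3. If $R<0$, raise $R$.
4. If $S$ is certified for no cone, do nothing.
5. In an even phase, lower $X$ if $X>g(S)-R$. Otherwise advance.
6. In an odd phase, if $X<g(S)$, raise $X$ and simultaneously raise $R$ at speed $L$. Otherwise advance.

Each comparison in the definition of certification and in rules 3, 5 and 6 may be read as strict or as non-strict, provided the choice is fixed. This freedom is needed in Sect. 5.

Let $Z$ be the closed cube with centre $(1,3,3,1,-\frac12,-1,-1,-1)$ and half-side $0.01$.

**Lemma 5** *Let $\varepsilon>0$, $z(0)\in\varepsilon Z$, and $z(n+1)=z(n)+h_nG(z(n))$ with $h_n>0$.*

*(i) If the orbit reaches a terminal point, then $M$ halts on $k$, and at least $\tau(k)$ steps have been made.*

*(ii) If $M$ halts on $k$, there is $h=h(k,\varepsilon)>0$ such that every such orbit with $\sup h_n\le h$ and $\sum h_n=\infty$ reaches a terminal point. The $h_n$ used until then add up to at most $30\varepsilon$.*

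*Proof* Take $\Xi_0$ to be the initial source. It lies in a non-halting cone, hence in the closure of no other cone. Thus rule 3 is applied first, with $X_0+R>0$ throughout. When it ceases to apply, $R\ge0$. From then on, call each successive pair of an even and an odd phase a *stage*, and number the stages from 0.

(i) The claim is that throughout stage $t$, until rule 2 is first used,

$$\|S-\Xi_t\|_\infty\le R.\tag{13}$$

This holds at the start of stage 0. Within a stage, $S$ is fixed and $R$ does not decrease, so only the passage to the next stage needs checking.

Suppose that Eq. 13 holds and $S$ is certified for a cone. Then $\ell(\Xi_t)\ge0$ for each of its defining forms, so $\Xi_t$ lies in its closure. The cones are open and disjoint. The certified cone is therefore the one containing $\Xi_t$.

Let $R$ be the error bound at the start of a stage which is completed. Let $X^-$ and $X^+$ be the values of the target at the ends of its two phases. Rules 5 and 6 give $X^-\le g(S)-R$ and $X^+\ge g(S)$. Whatever the step sizes, the new error bound is exactly

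$$R^+=R+L(X^+-X^-).\tag{14}$$

Consequently,

$$R^+\ge LR+\big(X^+-g(S)\big)\ge|g(S)-g(\Xi_t)|+|X^+-g(S)|\ge|X^+-\xi_{t+3}|.$$

Since also $R^+\ge R$, Eq. 13 holds in stage $t+1$. Advancing moves only one flag, so no phase can be skipped.

Equation 13 gives $X_t+R\ge\xi_t>0$. Hence no terminal point is reached before rule 2 is used. That rule requires $\Xi_t$ to lie in a halting cone, which means that $M$ halts and $t=3(\tau(k)+1)$. Every completed stage takes at least two steps.

(ii) Constants in $O(h)$ may depend on $k$. Stage 0 starts with $0\le R\le h$.

At the start of a non-halting stage $t\ge1$, the target is within $R$ of $\xi_{t-1}$. By Eqs. 12–13,

$$X\ge\xi_{t+3}-R\ge g(S)-(L+1)R.$$

The same holds for $t=0$, since initially $X_3>\xi_3$. Each motion of the target overshoots its threshold by at most $h$. Throughout the odd phase, therefore,

$$g(S)-(L+1)R-h\le X\le g(S)+h,$$

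where $R$ still denotes the value at the start of the stage. During the stage, the error bound grows by at most $L((L+1)R+2h)$. It thus remains $O(h)$ through the finitely many stages.

As $z(0)$ ranges over $\varepsilon Z$, each $\Xi_t$ ranges over a compact subset of its open cone. By Eq. 13, certification therefore never fails when $h$ is small enough. Since $\sum h_n=\infty$, every motion is completed, and the halting stage is reached. Lowering $R$ preserves certification, so rule 2 continues until the point is terminal.

It remains to add up the steps. The initial raising of $R$ takes at most $\varepsilon+h$. The first move of each flag takes at most $2\varepsilon+h$, and each later move at most $2h$. Each register starts below $4\varepsilon$, is raised by $O(h)$ in total, and stays above $-O(h)$. Its motions therefore take at most $4\varepsilon+O(h)$. The final lowering of $R$ takes at most $4\varepsilon+O(h)$. The total is at most $27\varepsilon+O(h)$, which is below $30\varepsilon$ for small $h$. ∎

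## 5 Convergence properties of the RPLA

**Theorem 2** *Fix $\mu>1$. There are nonempty open balls $B_0,B_*\subset\{a_5>1\}$ and a computable sequence of three-row samples $T_0,T_1,\dots$ with the following properties. The samples have rational inputs. They all have the same size, the same bipolar initial state and the same desired output. Moreover:*

*(a) Every vector in $B_*$ is a solution for every $T_k$.*

*(b) If $M$ halts on $k$, there is $\eta_k>0$ such that every sequence of rates in $(0,\eta_k]$ with infinite sum gives a convergent run on $T_k$, from every $w(0)\in B_0$.*

*(c) If $M$ does not halt on $k$, no run on $T_k$ from $B_0$ converges.*

*(d) Every convergent run on $T_k$ from $B_0$ makes at least $\tau(k)$ corrections, and the rates used for its corrections add up to less than 2.*

*Proof* Fix a rational $\kappa$ with $0<\kappa\le1-1/\mu$.

*Step 1: comparisons as gates.* Apart from the flags, $G$ depends on the signs of finitely many nonzero linear forms in $(X_0,\dots,X_3,R)$. List them, with the four forms $X_i+R$ first. At the point $(1,1,1,1,0)$ these four equal 1, and the forms depending on $\theta$ equal $\pm(3+\theta)$. Hence there is a nearby rational point $p$ at which the first four forms are positive and no listed form vanishes, for any $\theta\in[0,1]$.

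Complete $p$ to a rational basis $p,p_1,\dots,p_4$ of $\mathbb R^5$. Define $z(w)$ by Eq. 9 and

$$(X_0,\dots,X_3,R)=\zeta p+\rho\sum_{i\le4}b_ip_i.\tag{15}$$

For each listed form $\ell$,

$$\ell(X_0,\dots,X_3,R)/\ell(p)=\zeta+\sum_{i\le4}\gamma_ib_i,\qquad\gamma_i=\rho\,\ell(p_i)/\ell(p).$$

Choose a rational $\rho>0$ such that $|\gamma_i|\le0.01$ for all forms and all $\theta$. Each quotient is then the drive of a $\gamma$-gate.

If $\ell(p)>0$, this gate decides whether $\ell>0$. If $\ell(p)<0$, it decides whether $\ell\ge0$. Adopt these conventions in Sect. 4.2. Then $G(z(w))$ is determined by which of these gates and of the three flag gates have positive drive. The resulting table does not depend on $k$. Extend it by zero to sign patterns that occur for no $k$.

The affine map $z$ vanishes at $w^\circ$ and depends only on $\bar w$ and $I-a_5$. Its linear part $\mathsf J$ in $\bar w$ is invertible. Indeed, Eq. 15 recovers $\zeta,b_1,\dots,b_4$, Eq. 9 then recovers $a_1,a_3,a_2$, and Eq. 8 recovers $b_5$.

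Apply Theorem 1 with $\Phi=-\mathsf J^{-1}G$, and call the result the *main part* of $T_k$. Its correction $Y$ has $Y_I=Y_{a_5}$, so

$$z(w-\eta Y(w))=z(w)+\nu\eta\,G(z(w))\qquad(w\in W).\tag{16}$$

The main part has no mismatching cell exactly when $z(w)$ is terminal. The function $\zeta$ is linear in $z$, and $\nu G$ takes finitely many values, which do not depend on $E_0$ or $k$. Choose $E_0$ so large that

$$|\zeta(w-\eta Y(w))-\zeta(w)|\le\frac\kappa{20}\,\eta E(w).\tag{17}$$

Let $P_0$ be the number of cells in the main part.

*Step 2: a guard against magnification.* Append one more strip. Its first three inner columns form the $0$-gate with the centre input increased by $\kappa/40000$. They are followed by $2P_0+7$ inner columns with frame states $-1$, frame inputs $-1/2$ and middle input 0. All inner cells of this strip have desired output $+1$. This completes $T_k$. Let $P$ be its number of cells.

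By Lemma 2, the guard has no mismatching cell if

$$\chi(w):=\zeta+\kappa b_5/40000>0.$$

If $\chi\le0$, all its inner cells except the first are mismatching, with output $-1$. Write $\chi(w)=\omega\cdot w+1$, where

$$\omega=(2,2,2,0,-1,\ 1,1,1,0,\ -0.05+\kappa/40000,\ 1).$$

A run in $W$ which reaches $\chi\le0$ never leaves this half-space. To see this, note that a mismatching cell changes $\chi$ by $-\eta y_c\,\omega\cdot\varphi_c$, which is always less than $21\eta$. At each of the last $2P_0+6$ inner cells of the guard,

$$\omega\cdot\varphi_c=-12+1-3+1=-13,$$

so the change is $-13\eta$. There are at most $P_0+3$ other mismatching cells. Thus Eq. 3 decreases $\chi$. A magnification by $K\ge\mu$ gives

$$\chi(K\hat w)=K\chi(\hat w)-(K-1),\tag{18}$$

which also preserves $\chi\le0$.

*Step 3: the two balls.* Let $w^*$ be $w^\circ$ with $I$ decreased by $\kappa/4$. At $w^*$, the first four drives equal $-\kappa/4$ and $\chi=\kappa/4$. The gradients of these five functions have $\ell_1$-norm below 12. The ball $B_*$ with centre $w^*$ and radius $\kappa/100$ therefore satisfies (a).

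The map $z$ is an affine surjection with $z(w^\circ)=0$. For a sufficiently small $\varepsilon\le1/(60P)$, there is consequently an open ball $B_0$ on which

$$z(w)\in\varepsilon Z,\qquad\|w-w^\circ\|_\infty\le0.1,\qquad|\zeta(w)|\le\kappa/10.$$

Neither ball depends on $k$.

*Step 4: the runs.* By Lemmas 1 and 2, a run from $B_0$ stays in $W$. Observe that

$$\|w-w^\circ\|_\infty\le5\ \text{ and }\ |\zeta(w)|\le\kappa/4\quad\Longrightarrow\quad0<\chi(w)<\kappa.\tag{19}$$

Consider the steps up to and including the first magnification. As long as the guard has not contributed, Eq. 17 and Lemma 1 give

$$|\zeta(\hat w)|\le\kappa/10+2.1\,\kappa/20<\kappa/4.$$

By Eq. 19 and induction, the guard contributes to none of these steps, and $0<\chi(\hat w)<\kappa$ at each of them.

If a magnification occurs, then $\chi(\hat w)<\kappa\le1-1/K$ at the first one. Equation 18 makes $\chi$ negative. By Step 2, the run never converges.

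A convergent run thus has no magnification. By Eq. 16, $z(w(n))$ is then an orbit of Lemma 5 with $h_n=\nu\eta(n)$, and it reaches a terminal point. Lemma 5(i) gives (c) and the first part of (d). Each correction lowers $a_5$ by at least $\eta(n)$, while $a_5$ stays in $(1,2.1]$. This gives the rest of (d).

Finally, suppose that $M$ halts on $k$, and take $\eta_k=\min\{h(k,\varepsilon)/\nu,\ 1/P\}$. By Lemma 5(ii), the orbit with $h_n=\nu\eta(n)$ reaches a terminal point using rates whose sum is at most $30\varepsilon$. These steps lower $a_5$ by at most $30\varepsilon P\le1/2$, starting from at least $1.9$. No magnification intervenes, so the run follows this orbit and converges. This proves (b). ∎

**Corollary** *Call $T_k$ learnable if it satisfies the conclusion of (b), and consider only runs from $B_0$.*

1. *Any decidable condition on samples which guarantees the existence of a convergent run is violated by infinitely many learnable $T_k$.*
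2. *For every total computable $f:\mathbb N\to\mathbb N_{>0}$, there are infinitely many learnable $T_k$ on which every convergent run makes more than $f(k)$ corrections, and no constant rate $\eta\ge1/f(k)$ gives convergence.*

*Proof* By (b) and (c), $T_k$ is learnable exactly when $M$ halts on $k$. A condition as in 1 defines a decidable subset of the halting set. If it omitted only finitely many elements, the halting set would be decidable.

Similarly, $\tau(k)>2f(k)$ for infinitely many halting $k$. Otherwise, running $M$ for $2f(k)$ steps would decide halting with finitely many exceptions. For these $k$, assertion (d) gives both parts of 2. ∎

## 6 Conclusion

A convergence theorem for the RPLA needs hypotheses beyond the existence of a solution, however the learning rates are chosen. If those hypotheses can be checked by an algorithm, they exclude infinitely many samples on which all small constant rates succeed. Nor is there a bound of Novikoff's type for all such samples, since the $T_k$ share their size and a ball of solutions.

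The proof uses exact arithmetic, grey-level inputs, the correction of $a_5$ and the magnification in Eq. 4. It does not cover binary inputs, or variants of the rule in which $a_5$ is frozen or clipped.

## References

Abbe E, Sandon C (2018) Provable limitations of deep learning. arXiv:1812.06369

Asarin E, Maler O (1998) Achilles and the tortoise climbing up the arithmetical hierarchy. J Comput Syst Sci 57:389–398

Asarin E, Maler O, Pnueli A (1995) Reachability analysis of dynamical systems having piecewise-constant derivatives. Theor Comput Sci 138:35–65

Brihaye T, Doyen L, Geeraerts G, Ouaknine J, Raskin J-F, Worrell J (2011) On reachability for hybrid automata over bounded time. arXiv:1104.5335

Chua LO, Yang L (1988) Cellular neural networks: theory. IEEE Trans Circuits Syst 35:1257–1272

Güzeliş C, Karamahmut S (1994) Recurrent perceptron learning algorithm for completely stable cellular neural networks. Proc CNNA-94

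Güzeliş C, Karamahmut S, Genç İ (1999) A recurrent perceptron learning algorithm for cellular neural networks. ARI 51:296–309

Henzinger TA, Kopke PW, Puri A, Varaiya P (1998) What's decidable about hybrid automata? J Comput Syst Sci 57:94–124

Koiran P, Cosnard M, Garzon M (1994) Computability with low-dimensional dynamical systems. Theor Comput Sci 132:113–128

Kulesza A, Pereira F (2007) Structured learning with approximate inference. Adv Neural Inf Process Syst 20

Minsky ML (1967) Computation: finite and infinite machines. Prentice-Hall

Moore RE (1966) Interval analysis. Prentice-Hall

Nossek JA (1996) Design and learning with cellular neural networks. Int J Circuit Theory Appl 24:15–24

Novikoff ABJ (1962) On convergence proofs on perceptrons. Proc Symp Math Theory of Automata 12:615–622

Welper G (2020) Universality of gradient descent neural network training. arXiv:2007.13664
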